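# LFS: Location-Free Strategyproof Multi-Unit Spectrum Auctions, Near-Optimal up to a Guard Distance

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study auctions of identical channels to bidders in the plane, where two bidders closer than a common conflict distance cannot share a channel. We propose LFS, a Location-Free Strategyproof mechanism that sees the conflict graph but no locations or distances. Each bidder submits an arbitrary list of (quantity, value) pairs. For any fixed $\epsilon,\delta>0$, LFS is deterministic and runs in polynomial time. Its allocation is conflict-free and achieves at least $1-\epsilon$ times the optimal social efficiency for a conflict distance $1+\delta$ times larger. With suitable parameters, LFS is therefore near-optimal against the *true* optimum when the conflict distance is slightly randomized, or in expectation when the locations are independent with log-Lipschitz densities. It is also within a factor $4.5$ on every instance. The guard distance $\delta$ cannot be dropped: unless P = NP, the problem has no polynomial-time approximation scheme, even with known locations. The results are theoretical, since the degree of the polynomial running time is very large.

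## I. Introduction

A spectrum auction can sell one channel many times, provided that its users are far enough apart. This reuse makes the efficient allocation NP-hard to find. The designer must therefore approximate, while keeping truthful bidding a dominant strategy and collecting as little sensitive information as possible.

Huang, Li, Sun, Xu and Huang [1] gave strategyproof mechanisms for this problem under unit disk interference. Their approximation factor is $1+\epsilon$ for one channel and $32$ in the Multi-Unit Auction model (MUA), where each bidder needs a given number of channels or none. Both mechanisms place bidders in a grid, so every bidder must disclose its location to an agent. Huang et al. asked for mechanisms that need no locations, and for mechanisms that need no agent. Their results also leave open whether MUA admits a factor close to $1$.

In this paper, we address the location question and the approximation question together. Let $OPT_d$ be the optimal social efficiency when users of a channel must be at distance at least $d$, so that $OPT_1$ is the true optimum.

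1. For fixed $\epsilon,\delta>0$, our mechanism LFS achieves $(1-\epsilon)OPT_{1+\delta}$ in polynomial time from the conflict graph alone. It is deterministic and strategyproof even when demands are private and each bidder values several quantities.
2. Suppose the conflict distance is log-uniform in a window of fixed positive relative width. For any locations and valuations, a small enough constant $\delta$ puts LFS within $1-2\epsilon$ of the true optimum with probability at least $1-\epsilon$. A similar bound holds in expectation for independent locations with log-Lipschitz densities. For $\epsilon,\delta\le 1/100$, the worst-case factor is below $4.5$.
3. Unless P = NP, no polynomial-time approximation scheme (PTAS) exists for $OPT_1$. This holds with known locations, unit demands and unit bids, inside a $9\times3$ rectangle.

If locations were known, the first result would be fairly direct. A fine grid would divide each region into a constant number of groups of interchangeable bidders, and the multi-unit technique of Dobzinski and Nisan [2] would apply.

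Without locations, the grid cannot be recovered. Embedding a unit disk graph is NP-hard, even approximately [3], [4]. The graph also fails to determine which bidders are well separated. For example, take two cliques $\{x_1,\dots,x_n\}$ and $\{y_1,\dots,y_n\}$ joined by the edges $x_iy_i$. They can be placed on two parallel lines at distance just below $1$, with the pairs in any order. For *every* index set $S$, some placement puts $\{x_i:i\in S\}$ more than $1.2$ away from $\{y_i:i\notin S\}$.

Our main technical result, Theorem 4, replaces the grid. For each bounded region, we compute from adjacency alone a polynomial list of partitions into constantly many groups. Whatever the placement, every well-separated allocation can be rearranged at small loss to respect one of them. The list does not depend on the bids, which gives strategyproofness. The agent can then be removed by standard secure computation, and we claim no novelty for that step.

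Section II gives the model and the main theorem. Section III constructs the partitions, and Section IV builds the auction. Section V compares LFS with the true optimum and proves the hardness result. Section VI reviews related work and Section VII concludes.

## II. Problem Formulation and Preliminaries

### A. Spectrum Auction Model

An auctioneer offers $m$ identical channels to bidders $V=\{1,\dots,n\}$, where $m$ is written in binary. Bidder $i$ has a location $L_i\in\mathbb R^2$. The *conflict graph* $G$ joins distinct $i,j$ when $|L_i-L_j|<1$. The graph is public and cannot be misreported. The locations are not part of the input. We write $N[i]$ for $i$ together with its neighbors, and $N[S]=\bigcup_{i\in S}N[i]$.

The private valuation $v_i$ is a list of pairs, each consisting of a quantity in $\{1,\dots,m\}$ and a nonnegative rational value. Then $v_i(q)$ is the largest value listed with a quantity at most $q$, or $0$ if there is none. A bid $b_i$ is any list of this form. MUA is the case of one pair. With $m$ pairs, any nondecreasing function of the number of channels with $v_i(0)=0$ can be expressed.

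An *allocation* $A$ gives each bidder a set $A_i$ of channels, not necessarily contiguous. Its *winners* are the bidders with $A_i\ne\emptyset$, and its *social efficiency* is $\sum_i v_i(|A_i|)$. It is *$d$-separated* if any two users of a channel are at distance at least $d$. The best social efficiency of a $d$-separated allocation is $OPT_d$. A $1$-separated allocation is called *conflict-free*.

### B. Design Targets

The utility of bidder $i$ is $v_i(|A_i|)-p_i$, where $p_i$ is its payment. A mechanism is *strategyproof* if $b_i=v_i$ maximizes this utility whatever the others bid. It is *individually rational* if truthful bidders never have negative utility.

**Theorem 1.** *Fix rational $\epsilon,\delta\in(0,1)$. LFS is a deterministic, strategyproof and individually rational mechanism with nonnegative payments. It receives only $G$, $m$ and the bids, and runs in time polynomial in their encoding length. Its allocation is conflict-free. Under truthful bidding, its social efficiency is at least*
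$$(1-\epsilon)\,OPT_{1+\delta}$$
*for every placement of the bidders whose conflict graph is $G$. If $m\le1/\epsilon$, it is at least $(1-\epsilon)OPT_1$.*

The guard distance appears only in the benchmark. The last sentence of the theorem includes the single-channel model of [1]. Throughout, we put $\theta=\epsilon/3$, and "constant" means depending only on $\epsilon$ and $\delta$.

### C. Tools

We use three standard facts.

**Nets** [5]. There is an absolute constant $c_0$ with the following property. For every finitely supported probability measure in the plane and every $\gamma\in(0,1/2]$, some set of at most $c_0\gamma^{-1}\ln(1/\gamma)$ support points meets every open disk of measure at least $\gamma$. Such a set is a *$\gamma$-net*.

**Integer programs** [6]. An integer linear system with a fixed number of variables can be solved in polynomial time.

**Prefix rule.** Suppose items have total size $D$ and total weight $w$, and each weight is in $[0,u]$. For every $\lambda\in[0,1]$, some subset has size at most $\lambda D$ and weight at least $\lambda w-u$. To see this, sort by decreasing weight per unit size and take the longest prefix that fits.

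### D. A Location-Free Auction Framework

**Algorithm 1: LFS**

1. From $G$, compute a list of ways to split the bidders into clusters of bounded radius.
2. For each cluster, compute a list of partitions into constantly many parts.
3. Collect the bids. Maximize the total bid over a fixed range of allocations that respect these partitions.
4. Charge Vickrey–Clarke–Groves (VCG) payments with respect to that range.

## III. A Location-Free Partition Scheme

This section carries out the first two steps. Locations appear only in the proofs.

### A. Shifting without Locations

A *clustering of radius $R$* is a family of disjoint sets of bidders, called *clusters*, with no edge between different clusters. Each cluster must lie within $R$ hops of some vertex of $G$. We use the ball carving of Linial and Saks [7] with a sample space of constant size.

**Lemma 2.** *For some constant $R$, a constant number of clusterings of radius $R$ can be computed from $G$ in polynomial time so that, for any nonnegative weights on $V$, one of them covers at least a $1-\theta$ fraction of the weight.*

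*Proof.* Put $p=\theta/2$ and choose an integer $R\ge2$ with $(2R+1)^2(1-p)^{R-1}\le\theta/2$. Compute a maximal independent set and call its members *centers*. Open disks of radius $1/2$ around the centers are disjoint. Hence at most $(2k+1)^2$ centers lie within $k$ hops of any vertex. Greedily color the centers with $(4R+1)^2$ colors so that centers within $2R$ hops have different colors.

Each assignment of a radius in $\{1,\dots,R\}$ to every color defines one clustering. Let $\rho_c$ be the radius of center $c$, and let $\operatorname{dist}$ denote hop distance. Bidder $i$ is attached to the center $c$ of smallest ID with $\operatorname{dist}(i,c)\le\rho_c$, which exists by maximality. It joins the cluster of $c$ if $\operatorname{dist}(i,c)<\rho_c$, and is dropped otherwise.

Suppose adjacent bidders $i,j$ join the clusters of centers $c<c'$, respectively. Then $\operatorname{dist}(j,c)\le\rho_c$, contradicting the choice of $c'$. So we do obtain a clustering.

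Now draw the radii of the colors independently, with $\Pr[\rho\ge k]=(1-p)^{k-1}$ for $1\le k\le R$. The centers within $R$ hops of $i$ have independent radii. For a center with $\operatorname{dist}(i,c)<R$, the probability that $i$ is dropped, given that it is attached to $c$, is at most $p$. Each center at distance exactly $R$ reaches $i$ with probability $(1-p)^{R-1}$. Thus $i$ is dropped with probability at most
$$p+(2R+1)^2(1-p)^{R-1}\le\theta .$$
Averaging proves the lemma. ∎

### B. Cutting without Locations

For disjoint sets $X,Y$ of bidders, consider the bipartite graph formed by the edges between them. Sort its components that contain an edge by their smallest ID. A *run* of $(X,Y)$ is the union of the vertex sets of consecutive components in this order. There are at most $n^2$ runs, and they are computed from $G$ alone.

**Lemma 3.** *Let $X,Y$ be nonempty sets of bidders whose locations are strictly separated by a line, and let $r\ge2$ be an integer. Let $\mu$ be a probability measure supported on $Y$ with $\mu(N[x])\le r^{-2}$ for every $x\in X$. Then there is $F\subseteq X$ with $|F|<r$ such that:*

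1. *$\mu(N[F])\le1/r$;*
2. *there are at most $r+1$ disjoint runs of $(X,Y\setminus N[F])$, each of measure at most $2/r$, such that every edge between $X$ and $Y\setminus N[F]$ lies inside one of them.*

*Proof.* Choose coordinates with $X$ below the horizontal axis and $Y$ above it. For $x\in X$ with $L_x=(a_x,e_x)$, define
$$f_x(\xi)=e_x+\sqrt{1-(\xi-a_x)^2}\qquad\text{if }|\xi-a_x|<1,$$
and $f_x(\xi)=-\infty$ otherwise. A bidder of $Y$ at $(\xi,\eta)$ is adjacent to $x$ exactly when $\eta<f_x(\xi)$.

Take quantiles $\xi_1\le\dots\le\xi_{r-1}$ of the first coordinate, so that the vertical lines at these values leave open slabs of measure at most $1/r$ each. For each $k$, choose $h_k\in X$ maximizing $f_{h_k}(\xi_k)$. Let $F=\{h_1,\dots,h_{r-1}\}$. The first claim is a union bound.

Let $y,y'\in Y$, possibly equal, be neighbors of one $x\in X$. Suppose their first coordinates satisfy $\xi\le\xi_k\le\xi'$. We show that $h=h_k$ is adjacent to $y$ or to $y'$. The function $f_x$ is finite on $[\xi,\xi']$, so $f_h(\xi_k)\ge f_x(\xi_k)>-\infty$.

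If $a_h\ge a_x$, both functions are finite on $[\xi_k,\xi']$, because $\xi_k>a_h-1$ and $\xi'<a_x+1\le a_h+1$. The derivative of $\sqrt{1-u^2}$ is decreasing, so $f_h-f_x$ is nondecreasing on this interval. Hence $f_h(\xi')\ge f_x(\xi')$, and $y'\in N[h]$. If $a_h\le a_x$, the mirror argument gives $y\in N[h]$.

Consequently, all neighbors of any $x\in X$ in $Y\setminus N[F]$ lie in a single open slab. The same then holds for the $Y$-side of each component that contains an edge. Each such component therefore has measure at most $1/r$. Scan these components in order, closing the current run whenever its measure reaches $1/r$. This gives at most $r$ closed runs and one remainder, all of measure at most $2/r$. ∎

The slabs are needed only to show that the components are small. The components themselves are found without geometry.

### C. The Partition List

Fix a cluster $U$ of radius $R$. In this subsection, neighborhoods are taken in $G[U]$. An allocation on $U$ *respects* a partition $\mathcal P$ of $U$ if any two users of a channel lie in different parts, with no edge between those two parts. Such an allocation is conflict-free.

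Define the constants
$$J=\lceil 6R/\delta+2\rceil^2,\quad r=\lceil6J/\theta\rceil,\quad \tau=(r+3)^J,\quad t=\lceil2\tau/\theta\rceil,$$
$$z=\lceil c_0r^2\ln (r^2)\rceil,\quad g=J(t+1)+J^2(r+2).$$

**Algorithm 2: The partition list $\Pi(U)$**

1. Form all *basic sets*, which are:
   - (a) the singletons of $U$;
   - (b) the sets $N[i]\setminus N[S]$ with $i\in U$, $S\subseteq U$ and $|S|\le J(t+z)+r$;
   - (c) the runs of $(X,Y)$, for disjoint sets $X,Y$ of kind (b).
2. For every choice of at most $g$ basic sets, output the partition they generate. Two bidders share a part when they belong to exactly the same chosen sets.

The list is computed in polynomial time, and each partition has at most $2^g$ parts.

**Theorem 4.** *Fix any placement with conflict graph $G$. Let $A$ be a $(1+\delta)$-separated allocation on $U$, and let $w$ be nonnegative weights on its winners. There are $\mathcal P\in\Pi(U)$ and an allocation $A'$ respecting $\mathcal P$ such that the winners with $|A'_i|=|A_i|$ carry at least a $1-\theta$ fraction of the weight.*

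*If $m\le1/\epsilon$, every conflict-free allocation on $U$ respects some $\mathcal P\in\Pi(U)$.*

*Proof.* The cluster lies in a disk of radius $R$. Cover it by at most $J$ half-open grid cells of side $\delta/3$, numbered arbitrarily. Each cell has diameter less than $\delta/2$, so its bidders form a clique.

If $m\le1/\epsilon$, a conflict-free allocation has at most $Jm\le g$ winners. It respects the partition generated by their singletons. This proves the second statement. We prove the first in five steps, writing $w^*$ for the total weight.

*Step 1: Replace the cells by basic sets.* Ignore cells without winners. Let $W_\alpha$ be the winners in cell $\alpha$. Call two distinct cells *partners* if some channel is used in both. Partners contain two points at distance at least $1+\delta$, so every pair of points, one from each, is more than $1$ apart. In particular, no edge joins their winners.

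Let $H_\alpha$ consist of the $t$ heaviest members of $W_\alpha$, or all of them if there are fewer. Call them *heavy*, and fix one of them, $s_\alpha$. Call the members of $\Lambda_\alpha=W_\alpha\setminus H_\alpha$ *light*. Each light winner has weight at most $w(W_\alpha)/t$.

Let $K_\alpha$ be the union of the disjoint sets $A_i$ with $i\in\Lambda_\alpha$. If $\Lambda_\alpha\neq\emptyset$, define a probability measure on it by $\mu_\alpha(i)=|A_i|/|K_\alpha|$, and choose an $r^{-2}$-net $Z_\alpha\subseteq\Lambda_\alpha$ of size at most $z$. Otherwise let $Z_\alpha=\emptyset$. Put
$$X_\alpha=N[s_\alpha]\setminus\bigcup_{\beta\text{ a partner of }\alpha}N[H_\beta\cup Z_\beta].$$
This is a basic set containing $W_\alpha$. For partners $\alpha,\beta$, we have three properties.

- **(P1)** The perpendicular bisector of $L_{s_\alpha}$ and $L_{s_\beta}$ strictly separates $X_\alpha$ from $X_\beta$. Indeed, members of $X_\alpha$ are at distance less than $1$ from $s_\alpha$ and at least $1$ from $s_\beta$, and symmetrically for $X_\beta$.
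- **(P2)** $X_\alpha$ is disjoint from $N[H_\beta]$.
- **(P3)** If $\Lambda_\beta\ne\emptyset$, then $\mu_\beta(N[x])\le r^{-2}$ for every $x\in X_\alpha$. This holds because the open unit disk around $x$ misses $Z_\beta$.

*Step 2: Split these sets into types.* For all partners $\alpha<\beta$ with $\Lambda_\beta\ne\emptyset$, apply Lemma 3 to $X_\alpha$, $X_\beta$ and $\mu_\beta$. This gives a set $F_{\alpha\beta}$ and at most $r+1$ runs. Give each member of $X_\alpha\cup X_\beta$ a label for this pair:

- $0$, if it lies in $X_\beta\cap N[F_{\alpha\beta}]$;
- the number of its run, from $1$ to $r+1$, if it lies in a run;
- $\bot$, otherwise.

A *type of cell $\alpha$* is a maximal subset of $X_\alpha$ whose members have the same labels for all pairs involving $\alpha$. Each cell has at most $\tau$ types.

An edge from $X_\alpha$ to $X_\beta$ either ends at label $0$ or stays within a run. So for every such pair $\alpha<\beta$ and every type $T$ of $\alpha$,
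$$\sum_{\substack{T'\text{ a type of }\beta\\ \text{with an edge to }T}}\mu_\beta(T')\le\frac1r+\frac2r=\frac3r. \tag{1}$$

*Step 3: Shuffle the light channels.* Independently for each cell, choose a uniformly random permutation $\pi_\alpha$ of $K_\alpha$. Give a type $T$ of $\alpha$ the channels
$$K_T=\pi_\alpha\Big(\bigcup_{i\in T\cap\Lambda_\alpha}A_i\Big).$$
These sets partition $K_\alpha$, and their sizes are not random. Call $c\in K_T$ *spoiled for $T$* if $c\in K_{T'}$ for some type $T'$ of a cell $\beta>\alpha$ with an edge between $T$ and $T'$.

Condition on $\pi_\alpha$ and fix $c\in K_T$. A cell $\beta>\alpha$ can spoil $c$ only if $c\in K_\beta$. In that case $\beta$ is a partner of $\alpha$, and the light winner that originally held $\pi_\beta^{-1}(c)$ has distribution $\mu_\beta$. By (1) and a union bound, $c$ is spoiled with probability at most $3J/r\le\theta/2$.

Let $\sigma_T$ be the spoiled fraction of $K_T$, with $\sigma_T=0$ if $K_T=\emptyset$. By averaging, we can fix the permutations so that
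$$\sum_\alpha\ \sum_{T\text{ a type of }\alpha}\sigma_T\,w(T\cap\Lambda_\alpha)\le\frac{\theta}{2}\,w^*. \tag{2}$$

*Step 4: Restore full quantities.* Heavy winners keep their channels. For each type $T$ of $\alpha$, apply the prefix rule to $T\cap\Lambda_\alpha$, with sizes $|A_i|$ and $\lambda=1-\sigma_T$. The selected winners can receive their full original quantities, in disjoint sets of unspoiled channels of $K_T$. Their weight is at least
$$(1-\sigma_T)\,w(T\cap\Lambda_\alpha)-w(W_\alpha)/t .$$
All other bidders receive nothing. This defines $A'$. By (2), the lost weight is at most $(\theta/2+\tau/t)w^*\le\theta w^*$.

*Step 5: Identify the partition.* Let $\mathcal P$ be generated by the singletons of heavy winners, the sets $X_\alpha$, the sets $X_\beta\setminus N[F_{\alpha\beta}]$, and the runs of Step 2. These are at most $g$ basic sets, so $\mathcal P\in\Pi(U)$. Every type is a union of parts.

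In $A'$, each cell uses only channels that it used in $A$, and uses each at most once. Hence two users $i,j$ of a channel belong to partner cells. There are three cases.

- If both are heavy, their parts are nonadjacent singletons.
- If $i$ is heavy and $j$ is light in cell $\beta$, the part of $j$ lies in $X_\beta$. This set misses $N[i]$ by (P2).
- If both are light, their parts lie in their types, which are disjoint by (P1). No edge joins these types, since otherwise the channel would be spoiled for the type of the earlier cell.

Thus $A'$ respects $\mathcal P$. ∎

## IV. A Multi-unit Scheme

### A. Initialization and Bidding

Before any bid is submitted, LFS computes the clusterings of Lemma 2 and the list $\Pi(U)$ for each of their clusters. These determine a range of quantity vectors, as follows.

Fix $\mathcal P\in\Pi(U)$. Let $\mathcal I$ consist of all sets of parts with no edge between any two distinct parts in the set. Call an integer vector $(c_P)_{P\in\mathcal P}$ *admissible* if there are nonnegative integers $(x_I)_{I\in\mathcal I}$ with
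$$\sum_{I}x_I\le m,\qquad \sum_{I\ni P}x_I\ge c_P\quad\text{for all }P\in\mathcal P. \tag{3}$$

Quantities $(q_i)_{i\in U}$ are realized by an allocation respecting $\mathcal P$ exactly when their totals $\sum_{i\in P}q_i$ are admissible. In one direction, let $x_I$ count the channels whose users occupy exactly the parts in $I$. In the other, reserve a block of $x_I$ channels for each $I$, and divide the channels available to each part among its members. Each bidder then receives a constant number of intervals of channels, so the output has polynomial size. System (3) has constantly many variables and is solvable in polynomial time.

We now bundle channels in the manner of Dobzinski and Nisan [2]. Put $h=\lceil2/\theta\rceil$ and $B=\lceil4n/\theta\rceil$. Let $\mathcal R(\mathcal P)$ consist of the quantity vectors with admissible totals that have the following form in each part $P$:

- at most $h$ *exceptional* bidders receive arbitrary quantities;
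- the others receive whole bundles of one size $2^{e_P}\le m$, where $e_P\ge0$ is an integer, with at most $B$ bundles in total.

The full range $\mathcal R$ consists of the vectors obtained as follows. Choose a clustering from the list. For each of its clusters $U$, choose $\mathcal P\in\Pi(U)$ and a vector in $\mathcal R(\mathcal P)$. Give all other bidders zero. Every such vector has a conflict-free realization, since no edge joins different clusters.

Each bidder then submits its list $b_i$.

### B. Allocation Mechanism

**Lemma 5.** *The total bid can be maximized exactly over $\mathcal R(\mathcal P)$ in polynomial time. The maximum is at least $1-\theta$ times the total bid of any allocation respecting $\mathcal P$.*

*Proof.* The quantity of an exceptional bidder can be lowered to a quantity on its list, or to zero, without changing its value or leaving the range. For every part, enumerate the exceptional bidders, such quantities for them, the bundle size and the number of bundles. Since the number of parts is constant, there are polynomially many joint choices. Discard those with inadmissible totals. For each remaining choice, distribute at most the chosen number of bundles in each part optimally, by dynamic programming over bidders and bundles used. The best result is an exact maximizer.

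For the second claim, take an allocation respecting $\mathcal P$, and let $w_P$ be its total bid in part $P$. Make the $h$ largest contributors exceptional, or all members if there are fewer. Each other bidder contributes at most $w_P/h\le\theta w_P/2$. Let $D$ be their total quantity.

If $D\le B$, use bundles of size $1$. Otherwise choose
$$2^{e_P}\in\Big(\frac{\theta D}{4n},\frac{\theta D}{2n}\Big]$$
and round their quantities up to whole bundles. The new total $D'$ is at most $(1+\theta/2)D$. Apply the prefix rule with $\lambda=D/D'\ge1-\theta/2$, using the original contributions as weights. The selected bidders use at most $D$ channels, hence at most $B$ bundles. The loss is at most $\theta w_P$. No part's total has increased, so the totals remain admissible. ∎

**Algorithm 3: Allocation**

1. For every cluster $U$ in the list and every $\mathcal P\in\Pi(U)$, maximize the total bid over $\mathcal R(\mathcal P)$.
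2. Keep the best result for each cluster.
3. Choose the clustering whose results have the largest sum. Let $q^*$ be the resulting quantity vector.
4. Assign channels using (3).

All ties are broken in a fixed order.

**Lemma 6.** *Algorithm 3 maximizes the total bid over $\mathcal R$ in polynomial time. Under truthful bidding, it meets both efficiency bounds of Theorem 1.*

*Proof.* Within a clustering, the choices for different clusters do not constrain each other. The first claim therefore follows from Lemma 5.

Take an optimal $(1+\delta)$-separated allocation $A$, with weights $w_i=v_i(|A_i|)$. Apply Lemma 2, and then apply Theorem 4 and Lemma 5 in every cluster. This gives a vector in $\mathcal R$ of value at least
$$(1-\theta)^3OPT_{1+\delta}\ge(1-\epsilon)OPT_{1+\delta}.$$
If $m\le1/\epsilon$, start from an optimal conflict-free allocation and use the second statement of Theorem 4. ∎

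### C. Payment Calculation

Bidder $i$ pays
$$p_i=\max_{q\in\mathcal R}\sum_{j\ne i}b_j(q_j)-\sum_{j\ne i}b_j(q_j^*).$$
The maximum is computed by running Algorithm 3 with $b_i=0$ on the same graph.

**Lemma 7.** *LFS is strategyproof and individually rational, and its payments are nonnegative.*

*Proof.* This is the standard maximal-in-range argument [8]. The utility of $i$ is
$$v_i(q_i^*)+\sum_{j\ne i}b_j(q_j^*)-\max_{q\in\mathcal R}\sum_{j\ne i}b_j(q_j).$$
The range does not depend on any bid, so the last term does not depend on $b_i$. Truthful bidding makes $q^*$ maximize the sum of the first two terms over $\mathcal R$. It is therefore optimal, and gives nonnegative utility because $v_i\ge0$. Finally, $p_i\ge0$ since $q^*\in\mathcal R$. ∎

Lemmas 6 and 7 prove Theorem 1.

### D. Privacy Analysis

Locations are never submitted. Bids can be protected by generic secure computation among the bidders and the auctioneer.

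Call a protocol *private* against a fixed coalition that follows the protocol if the coalition's view can be simulated from the public data and its own inputs and outputs. Assuming oblivious transfer, every polynomial-time function has a polynomial-time protocol that is computationally private against any such coalition [9]. With private links, it has one that is perfectly private against such coalitions of fewer than half the parties [10].

**Corollary 8.** *LFS can be run in polynomial time with no third-party agent, with either of these guarantees under the corresponding assumption.*

*Proof.* Pad the bids to a common public length. Apply [9] or [10] to the function that sends $(A_i,p_i)$ to bidder $i$ and all these pairs to the auctioneer. ∎

This does not hide what is implied by $G$ or by the outputs themselves. As in a second-price auction, a payment can reveal a bid.

## V. Performance Analysis

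### A. Comparison with the True Optimum

**Lemma 9.** *For $d>0$ and $\lambda\ge1$, we have $OPT_d\le\frac{2\sqrt3}{\pi}(1+\lambda)^2\,OPT_{\lambda d}$.*

*Proof.* Center open disks of diameter $d$ on a randomly translated triangular lattice of spacing $(1+\lambda)d$. Each bidder is covered with probability $\pi/(2\sqrt3(1+\lambda)^2)$. Restrict an optimal $d$-separated allocation to the covered bidders. Two users of a channel lie in different disks, so they are more than $\lambda d$ apart. Averaging gives the bound. ∎

**Theorem 10.** *Let $W$ be the social efficiency of LFS under truthful bidding.*

*(a) If $\epsilon,\delta\le1/100$, then $W\ge OPT_1/4.5$ on every instance.*

*(b) Fix any locations and valuations, $d_0>0$ and $\sigma\in(0,1]$. Let the conflict distance be $d=d_0e^u$, with $u$ uniform in $[0,\sigma]$. If $\delta\le\sigma\epsilon^2/4$, then $W\ge(1-2\epsilon)OPT_d$ with probability at least $1-\epsilon$.*

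*(c) Fix any valuations, and let the conflict distance be $1$. Let the locations be independent, with positive densities $f_i$ on $\mathbb R^2$ such that each $\ln f_i$ is $C$-Lipschitz. If $\delta\le\epsilon^2/(4C+4)$, then $\mathbb E[W]\ge(1-3\epsilon)\,\mathbb E[OPT_1]$.*

In (b), the mechanism is not told $d$. Part (c) includes arbitrary locations displaced by independent planar Laplace noise of fixed scale. Neither bound on $\delta$ depends on $n$ or $m$.

*Proof.* (a) Combine Theorem 1 with Lemma 9, noting that $\frac{2\sqrt3}{\pi}(2.01)^2/0.99<4.5$.

(b) We may assume that some valuation is nonzero. Then $\psi(u)=\ln OPT_{d_0e^u}$ is finite and nonincreasing. Put $a=\ln(1+\delta)\le\delta$. Since $e^{\sigma+a}\le2e$, Lemma 9 gives $\psi(0)-\psi(\sigma+a)\le4$. Hence
$$\int_0^\sigma\big(\psi(u)-\psi(u+a)\big)\,du=\int_0^a\big(\psi(u)-\psi(u+\sigma)\big)\,du\le4\delta .$$
By Markov's inequality, $\psi(u)-\psi(u+a)>\epsilon$ with probability at most $4\delta/(\sigma\epsilon)\le\epsilon$. Otherwise, Theorem 1 after rescaling gives
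$$W\ge(1-\epsilon)e^{-\epsilon}OPT_d\ge(1-2\epsilon)OPT_d.$$

(c) Put $k=4/\epsilon$, so that $\delta k\le1$ and $C\delta k\le\epsilon$. Take a randomly translated grid of side $k$. The *core* of a square is the concentric square of side $k-2$. Let $\varphi$ dilate each core by $1+\delta$ about its center.

Images of different cores are at distance at least $2-\delta(k-2)\ge1+\delta$. So $\varphi$ is injective, and it maps points at distance at least $1$ to points at distance at least $1+\delta$. It moves each point by at most $\delta k$.

Given the grid, we construct new locations independently for each bidder. If $L_i$ is in a core, then with probability $e^{-C\delta k}$ *mark* $i$ and set $L_i'=\varphi(L_i)$. This contributes density
$$e^{-C\delta k}f_i(x)/(1+\delta)^2\le f_i(\varphi(x))$$
at $\varphi(x)$. For unmarked $i$, draw $L_i'$ from the normalized remainder of $f_i$. Then $L'$ has the same distribution as $L$.

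Choose an optimal conflict-free allocation as a function of $L$ alone. Its restriction to marked bidders is $(1+\delta)$-separated for $L'$. Given $L$, each bidder is marked with probability $(1-2/k)^2e^{-C\delta k}\ge(1-\epsilon)^2$. Therefore $\mathbb E[OPT_{1+\delta}]\ge(1-\epsilon)^2\,\mathbb E[OPT_1]$, and Theorem 1 completes the proof. ∎

### B. Necessity of the Guard Distance

**Theorem 11.** *There is an absolute constant $\epsilon_0>0$ such that achieving $(1-\epsilon_0)OPT_1$ is NP-hard. This holds even when rational locations are given, all bidders lie in a $9\times3$ rectangle, $m\le n$, and each bidder wants one channel and values it at $1$.*

*Proof.* An instance of three-dimensional matching has three classes of $q$ elements and a set of triples, each with one element from every class. Petrank [11] proved that, for some $\gamma>0$, it is NP-hard to distinguish instances with $q$ disjoint triples from instances with at most $(1-\gamma)q$ disjoint triples.

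Number the elements of each class $1,\dots,q$, and number the triples consecutively from $1$. Write $e_k$ for the element of triple $e$ in class $k$. Let $M$ be the largest number used, and put $\eta=1/(10M^2)$ and $m=q$.

We use $23$ *sites*. The $20$ *ring sites* are the integer points on the boundary of $[0,8]\times[0,2]$. The three *element sites* are $(2k,1)$ for $k=1,2,3$.

```
o o o o o o o o o
o   1   2   3   o
o o o o o o o o o
```

Each bidder is placed at $P+\eta D$, for a site $P$ and an integer vector $D\in[-M,M]^2$. Element $a$ of class $k$ has one bidder at site $(2k,1)$, with $D=(0,a)$. Triple $e$ has one bidder at every ring site, with $D$ defined as follows.

- The first coordinate is $e$ on the bottom row and $-e$ on the top row.
- The second coordinate is $e$ on the right column and $-e$ on the left column.
- The second coordinate is $e_k$ at $(2k,0)$ and $(2k,2)$, for $k=1,2,3$.
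- All other coordinates are $0$.

Every bidder is within $0.15$ of its site. So bidders at one site conflict, and bidders at sites at least $\sqrt2$ apart do not. It remains to consider sites $P$ and $P+u$, where $u$ is a unit axis vector. We claim that bidders with displacements $D$ and $D'$ at these sites satisfy
$$\text{no conflict}\iff u\cdot D'\ge u\cdot D. \tag{4}$$
If the inequality holds, their separation along $u$ is at least $1$. Otherwise their squared distance is at most $(1-\eta)^2+4M^2\eta^2<1$.

A channel has at most $23$ users. Call it *full* if it has exactly $23$, one at each site. By (4), the triple numbers on a full channel never decrease as we go counterclockwise around the ring. They must therefore all equal some $e$. If $a$ is the element at site $(2k,1)$, its contacts below and above give $e_k\le a\le e_k$. So a full channel serves exactly the ring bidders of one triple and the three element bidders of that triple. Conversely, by (4), each such set of $23$ bidders can share a channel.

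Thus $q$ disjoint triples give $OPT_1=23q$. For the other direction, we may assume that each winner holds exactly one channel. The full channels then give disjoint triples. If at most $(1-\gamma)q$ triples can be disjoint, it follows that $OPT_1\le(23-\gamma)q$. Any positive $\epsilon_0<\gamma/23$ proves the theorem. ∎

## VI. Literature Reviews

Strategyproof auctions with spatial reuse were studied by Zhou et al. [12], and with bid privacy by Huang, Tao and Wu [13]. The closest work is [1], whose multi-unit mechanism has factor $32$ and uses locations. Hoefer, Kesselheim and Vöcking [14] treated general valuations on conflict graphs of inductive independence number $\rho$, which is constant for unit disk graphs. For valuations that depend only on quantity, Hoefer and Kesselheim [15] obtained a factor $O(\rho)$ with truthfulness in expectation. Their universally truthful mechanisms [16] lose $O(\log n)$ for single-parameter bidders. These works cover broader interference models than ours, but do not give a factor approaching $1$.

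On unit disk graphs without coordinates, maximum clique is solvable in polynomial time [17], [18], and maximum weight independent set has a PTAS [19]. The latter is the single-channel problem without incentives. Da Fonseca and Dutta [20] recently gave a $2.05$-approximation for coloring, given the points. We are not aware of an earlier location-free scheme of the kind in Theorem 1 for an unbounded number of channels, even without incentives.

Several ingredients have precedents besides [2], [7], [8]. Bonamy et al. [21] sample a net of an unknown optimum and delete its neighbors, to approximate maximum clique without a representation. Lemma 3 is in the spirit of Matoušek's shallow cuttings [22], and rests on the familiar fact that unit circles centered on one side of a line cross at most once on the other side. A small geometric slack is also used in the shrinking model of Adamaszek, Chalermsook and Wiese [23]. Encoding inequalities by tiny displacements of unit disks is an idea used by Marx [24], and Biró et al. [25] proved lower bounds for exact coloring of unit disks with many colors.

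## VII. Conclusion

For identical channels under planar unit disk interference, a deterministic strategyproof auction can approach the optimum up to any fixed guard distance, using only the conflict graph. Without the guard distance, no approximation scheme exists unless P = NP, even with locations.

Our constants make LFS impractical, and we report no experiments. Reducing its running time is the most immediate open problem. We have also not determined the best worst-case factor against $OPT_1$, or treated unequal radii and non-identical channels.
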